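\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate,stmaryrd,fullpage}

\newcommand{\upto}{\upharpoonright}
\newcommand{\MLR}{\mathrm{MLR}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\cs}{2^{\omega}}
\newcommand{\str}{2^{<\omega}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\Kl}{K^{(\ell)}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title[A length function that hides randomness]{A Sub-additive Length Function for Which Initial Segment Complexity Does Not Determine Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

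\begin{document}

\begin{abstract}
Fraize and Porter defined the prefix-free complexity $\Kl$ associated with a generalized length function $\ell$, and extended the Levin-Schnorr theorem to length functions that charge different amounts for the two bits. We show that there is no extension to all sub-additive length functions, whatever function of the length is used as the threshold. For every computable order $g$ we construct a sub-additive $\ell$ with $|\sigma|\leq\ell(\sigma)\leq|\sigma|+g(|\sigma|)+O(1)$, a weakly 2-random sequence $X$, and a sequence $Y$ that is not computably random, such that $\Kl(X\upto n)=\Kl(Y\upto n)+O(1)$. The same $\ell$ works for every Bernoulli measure with a computable parameter in $(0,1)$, with the numbers of 1's in $X\upto n$ and $Y\upto n$ differing by at most one. For the Lebesgue measure the example is sharp in three respects: $g$ cannot be bounded, $Y$ must be Schnorr random, and $X$ cannot be 2-random. The last two restrictions hold for every sub-additive length function with a positive linear lower bound.
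\end{abstract}

\maketitle

\section{Introduction}

The Levin-Schnorr theorem allows one to read off the Martin-L\"of randomness of a sequence $X$ from the function $n\mapsto K(X\upto n)$, even when this function is known only up to an additive constant: one checks whether it stays above $n-O(1)$. Fraize and Porter \cite{FP16} asked whether the theorem survives when programs are measured by a \emph{generalized length function} $\ell$ in place of their number of bits. They observed that the resulting complexity $\Kl$ satisfies the invariance theorem whenever $\ell$ is sub-additive, and they gave a positive answer for the additive functions $\ell_\alpha(\sigma)=\#_1(\sigma)+\alpha\cdot\#_0(\sigma)$. Specifically, if $\alpha,\beta\geq 1$ are computable and $p_\alpha\in(0,1)$ denotes the solution of $p^\alpha=1-p$, then $X$ is Martin-L\"of random for the Bernoulli measure with parameter $p_\beta$ exactly when
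\begin{equation}\label{eq-FP}
K^{(\ell_\alpha)}(X\upto n)\geq\frac{\log p_\beta}{\log p_\alpha}\,\ell_\beta(X\upto n)-O(1).
\end{equation}

Our question is whether some such characterization holds for every sub-additive $\ell$ of linear growth. One must expect to change the threshold, so it is not enough to show that a particular threshold fails. Plain complexity $C$ illustrates the point. No sequence satisfies $C(X\upto n)\geq n-O(1)$, and yet Miller and Yu \cite{MY08} found a computable $G$ such that the random sequences are exactly those with $C(X\upto n)\geq n-G(n)-O(1)$. To rule out every threshold at once, we look for a random sequence and a non-random sequence whose initial segments have the same complexity.

Our main result, Theorem \ref{thm-main}, provides such a pair for a length function that is as close to ordinary length as an unbounded computable error allows. Given any computable order $g$, we build an integer-valued sub-additive $\ell$ with
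\[
|\sigma|\leq\ell(\sigma)\leq|\sigma|+g(|\sigma|)+O(1),
\]
a weakly 2-random $X$, and a sequence $Y$ that is not computably random, such that
\[
\Kl(X\upto n)=\Kl(Y\upto n)+O(1).
\]
The same $\ell$ admits such a pair for each Bernoulli measure with a computable parameter in $(0,1)$. The numbers of 1's in $X\upto n$ and $Y\upto n$ differ by at most one, so thresholds like the one in (\ref{eq-FP}) are ruled out as well.

For the Lebesgue measure there is little room to improve the example. If $g$ is bounded, then $\Kl=K+O(1)$ and no such pair exists. Moreover, consider the standard chain of implications
\[
\text{2-random}\Rightarrow\text{weakly 2-random}\Rightarrow\text{Martin-L\"of}\Rightarrow\text{computably random}\Rightarrow\text{Schnorr}.
\]
Our $X$ has the second property and our $Y$ fails the fourth. Theorem \ref{thm-limits} shows that neither sequence can be moved a step further, for any sub-additive length function with a positive linear lower bound.

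We know of no earlier example of this kind. Other studies of the scope of the Levin-Schnorr theorem vary the threshold \cite{BD09,BDMN15}, restrict the set of lengths \cite{BLL16}, or change the notion of test together with the notion of complexity \cite{Yok13}. The main new ingredient here is Theorem \ref{thm-formula}, which shows that a computable length function can give programs free access to Turing complete advice. To pass from this advice to the pair $X,Y$ we adapt an idea of Kuyper and Miller \cite{KM17}, who showed that every set that is not $K$-trivial has a non-random symmetric difference with some Martin-L\"of random set. Further credits appear where the ideas are used.

The paper is organized as follows. Section \ref{sec-background} collects definitions and the known results that we need. In Section \ref{sec-length} we construct $\ell$ and compute $\Kl$ up to an additive constant. In Section \ref{sec-random} we construct $X$ and $Y$. Finally, in Section \ref{sec-limits} we prove the two restrictions on such pairs.

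\section{Background}\label{sec-background}

\subsection{Notation}
We follow the notation of \cite{FP16}. Thus $\str$ and $\cs$ are the sets of finite and infinite binary sequences, $\epsilon$ is the empty string, $\preceq$ is the prefix relation, and $\#_i(\sigma)$ counts the occurrences of $i$ in $\sigma$. The cylinder of $\sigma$ is $\llb\sigma\rrb$. For a measure $\mu$, we write $\mu(\sigma)$ and $\mu(S)$ for the measures of the open sets generated by a string $\sigma$ and by a set of strings $S$. Logarithms have base 2, and numbers and tuples are identified with strings when convenient. An \emph{order} is a non-decreasing, unbounded function from $\omega$ to $\omega$. Standard facts quoted without a reference can be found in \cite{DH10} or \cite{Nie09}.

\subsection{Measures and notions of randomness}
For $p\in(0,1)$, the Bernoulli measure $\mu_p$ is given by $\mu_p(\sigma)=p^{\#_1(\sigma)}(1-p)^{\#_0(\sigma)}$, and $\lambda=\mu_{1/2}$ is the Lebesgue measure. When no measure is mentioned, $\lambda$ is meant.

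Let $p$ be computable. A \emph{$\mu_p$-Martin-L\"of test} is a uniformly $\Sigma^0_1$ sequence $(\cU_i)$ with $\mu_p(\cU_i)\leq 2^{-i}$, and $\MLR_{\mu_p}$ is the set of sequences that avoid $\bigcap_i\cU_i$ for every such test. Equivalently, these are the sequences that lie in only finitely many members of each \emph{Solovay test}, that is, each uniformly $\Sigma^0_1$ sequence whose measures have a finite sum. The set $\MLR_{\mu_p}$ contains a nonempty $\Pi^0_1$ class, and it is disjoint from every $\mu_p$-null $\Pi^0_1$ class.

A sequence is \emph{weakly 2-random for $\mu_p$} if it lies in no $\mu_p$-null $\Pi^0_2$ class. It is \emph{computably random for $\mu_p$} if every computable $\mu_p$-martingale is bounded on its initial segments, where a $\mu_p$-martingale is a function $d\geq 0$ with $d(\sigma)=(1-p)d(\sigma0)+p\,d(\sigma1)$. Martin-L\"of randomness for $\mu_p$ lies between these two notions. A sequence is \emph{2-random} if it is Martin-L\"of random relative to $\emptyset'$, and \emph{Schnorr random} if it passes every Martin-L\"of test for which the reals $\lambda(\cU_i)$ are uniformly computable.

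\subsection{Kolmogorov complexity and generalized length functions}
Fix a prefix-free machine $U$ that is universal in the sense that for each prefix-free machine $M$ there is a string $\rho_M$ with $U(\rho_M\tau)=M(\tau)$ for all $\tau$. As usual, $K(\sigma)$ and $K(\sigma\mid y)$ denote prefix-free complexity and its conditional version. The Levin-Schnorr theorem states that, for computable $p$, we have $X\in\MLR_{\mu_p}$ if and only if $K(X\upto n)\geq-\log\mu_p(X\upto n)-O(1)$.

\begin{dfn}[\cite{FP16}]
A \emph{generalized length function}, or \emph{g.l.f.}, is a computable map $\ell:\str\to\mathbb{R}^{\geq0}$ that vanishes at $\epsilon$ and increases strictly under proper extension. It is \emph{sub-additive} if $\ell(\sigma\tau)\leq\ell(\sigma)+\ell(\tau)$ for all $\sigma,\tau$. We set $\Kl(\sigma)=\min\{\ell(\tau):U(\tau)=\sigma\}$.
\end{dfn}

If $\ell$ is sub-additive and $M$ is a prefix-free machine, then
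\begin{equation}\label{eq-inv}
\Kl(M(\tau))\leq\ell(\tau)+\ell(\rho_M)\qquad\text{for all }\tau\in\dom(M).
\end{equation}
Hence $\Kl$ changes by $O(1)$ if we change $U$, or if we append a bit to its argument.

We will use the following two theorems.

\begin{thm}[Coding theorem]\label{thm-coding}
If $\mathbf m(\sigma,y)\geq0$ is lower semicomputable, then there is a constant $c$ such that $K(\sigma\mid y)\leq-\log\mathbf m(\sigma,y)+c$ for all $\sigma$ and all $y$ satisfying $\sum_\tau\mathbf m(\tau,y)\leq1$.
\end{thm}

\begin{thm}[Downey, Hirschfeldt, Nies, and Stephan \cite{DHNS03}]\label{thm-dhns}
If $A\in\cs$ is $K$-trivial, that is, if $K(A\upto m)\leq K(m)+O(1)$, then $A$ does not compute $\emptyset'$.
\end{thm}

\subsection{Solovay's function}\label{subsec-solovay}
Code the triples $(m,\tau,t)\in\omega\times\str\times\omega$ computably and bijectively by numbers $s=\langle m,\tau,t\rangle\geq m$. Let $f(s)=|\tau|$ if $U(\tau)$ halts with output $m$ in exactly $t$ steps, in which case we call $s$ the \emph{code} of $\tau$. Otherwise let $f(s)=s+1$. This function is essentially due to Solovay; see \cite{BD09}. It is computable and positive, and $\sum_s2^{-f(s)}\leq2$. In particular, $f(s)\to\infty$.

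\section{A length function with built-in advice}\label{sec-length}

In this section we prove the following theorem. Throughout, $C_k=4^{k+2}$.

\begin{thm}\label{thm-formula}
Let $g$ be a computable order. There are an integer-valued sub-additive g.l.f.\ $\ell$, a computable increasing sequence $(N_k)$, and a computable $h:\omega\to\omega$ such that
\begin{enumerate}[(i)]
\item $|\sigma|\leq\ell(\sigma)\leq|\sigma|+g(|\sigma|)+O(1)$;
\item $h(s)\leq\min\{s,f(s)\}$ for all $s$, and $h(s)\to\infty$;
\item $\Kl(\sigma)=\min_kF_k(\sigma)+O(1)$, where $e(k)=\min_{s\geq k}h(s)$ and
\[
F_k(\sigma)=C_k+k(k+1)+e(k)+\Bigl(1+\frac1{N_{k+2}}\Bigr)K(\sigma\mid k,e(k)).
\]
\end{enumerate}
\end{thm}

What matters in (iii) is the number $e(k)$ in the condition. We will see in Section \ref{sec-random} that the function $e$ computes $\emptyset'$.

Here is the idea. We divide the positions of a program into blocks and give each block a label that records roughly how many 1's it contains. A program of the $k$th size range pays a surcharge, which is discounted when its first $k$ labels match a pattern $\zeta_k$. Adding a few bits at either end hardly changes the number of 1's in a long block, and this yields sub-additivity. We choose the patterns so that $U$ occupies only a fraction $O(2^{-e(k)})$ of the discounted space, while a machine of our own receives a fraction of the same order. The first fact gives the lower bound in (iii). The second gives the upper bound, because our machine can read $k$ and $e(k)$ from the labels of its input.

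\subsection{Blocks and labels}
Let $c_j=3j+3$, and note that
\begin{equation}\label{eq-caps}
\sum_{j\leq k+1}c_j=\tfrac32(k+2)(k+3)\leq C_k.
\end{equation}
Set $N_0=1$, and effectively choose integers $N_{j+1}$ so large that
\begin{equation}\label{eq-N}
N_{j+1}\geq C_jN_j,\qquad g(N_{j+1})\geq2C_j+1,\qquad\frac{8c_jN_j}{\sqrt{N_{j+1}-N_j}}\leq2^{-c_j}.
\end{equation}
The $j$th \emph{block} is the set of positions $I_j=[N_j,N_{j+1})$, and its set of \emph{labels} is $\Lambda_j=\{0,\dots,4^{j+1}-1\}$. By (\ref{eq-N}) we have $|I_j|\geq2j+2$. List the binary words indexed by $I_j$ in increasing order of their number of 1's, breaking ties lexicographically, and cut the list into consecutive pieces $P_{j,b}$, $b\in\Lambda_j$, of equal size. A string \emph{has label $b$ on $I_j$} if its restriction to $I_j$ lies in $P_{j,b}$. The numbers of 1's of the words in $P_{j,b}$ form an interval of integers $H_{j,b}$.

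For a finite or infinite sequence $\sigma$, let $w_j(\sigma)$ be the number of positions in $I_j$ at which $\sigma$ is defined and equal to 1. Put
\[
d_{j,b}(\sigma)=\min\Bigl\{c_j,\ \frac{\mathrm{dist}(w_j(\sigma),H_{j,b})}{4N_j}\Bigr\},\qquad W_{j,b}=\int2^{-d_{j,b}}\,d\lambda.
\]

\begin{lem}\label{lem-labels}
Let $j\in\omega$ and $b\in\Lambda_j$.
\begin{enumerate}[(i)]
\item For all strings $\sigma$ and $\tau$, both $d_{j,b}(\sigma\tau)$ and $d_{j,b}(\tau\sigma)$ are within $\min\{c_j,|\tau|/(4N_j)\}$ of $d_{j,b}(\sigma)$.
\item $1\leq4^{j+1}W_{j,b}\leq1+2^{-j}$.
\end{enumerate}
\end{lem}

\begin{proof}
Adding one bit at either end of a string changes $w_j$ by at most 1, which gives (i).

For (ii), the words in $P_{j,b}$ contribute exactly $4^{-j-1}$ to $W_{j,b}$, and the words with $d_{j,b}=c_j$ contribute at most $2^{-c_j}$. For every other word, the number of 1's lies in
\[
(\min H_{j,b}-4c_jN_j,\ \min H_{j,b}]\ \cup\ [\max H_{j,b},\ \max H_{j,b}+4c_jN_j).
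\]
This allows at most $8c_jN_j$ values, each of probability at most $|I_j|^{-1/2}$. By (\ref{eq-N}), these words contribute at most $2^{-c_j}$. Finally, $4^{j+1}\cdot2\cdot2^{-c_j}=2^{-j}$.
\end{proof}

A \emph{pattern} is a finite sequence $z$ with $z(j)\in\Lambda_j$ for all $j<|z|$. Let $D_z=\sum_{j<|z|}d_{j,z(j)}$, so that $0\leq D_z\leq C_{|z|}$ by (\ref{eq-caps}). Let $\nu_z$ be the probability measure whose density with respect to $\lambda$ is
\[
\prod_{j<|z|}\frac{2^{-d_{j,z(j)}}}{W_{j,z(j)}}.
\]
These measures are uniformly computable, and the blocks are independent under each of them. We record three properties.
\begin{enumerate}[(a)]
\item If $z\preceq z'$ and $|\sigma|\leq N_{|z|}$, then $\nu_{z'}(\sigma)=\nu_z(\sigma)$.
\item If $|z|=k$ and $|\sigma|\geq N_k$, then $-\log\nu_z(\sigma)=|\sigma|+D_z(\sigma)-k(k+1)+O(1)$, with an absolute constant.
\item If $|z|=k$, then $\nu_z\leq\frac{2}{|\Lambda_k|}\sum_{b\in\Lambda_k}\nu_{zb}$.
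\end{enumerate}
Property (a) follows from independence. Property (b) follows from Lemma \ref{lem-labels}(ii), since $\sum_{j<k}(2j+2)=k(k+1)$ and $\prod_j(1+2^{-j})<\infty$. For (c), note that at a sequence with label $b$ on $I_k$, the density of $\nu_{zb}$ with respect to $\nu_z$ is $1/W_{k,b}\geq|\Lambda_k|/2$.

Lastly, let
\[
Q_k=\{\tau\in\dom(U):N_{k+1}<|\tau|\leq N_{k+3}\}.
\]
Since $\dom(U)$ is prefix-free and each string lies in at most two of these sets,
\begin{equation}\label{eq-two}
\sum_k\nu_z(Q_k)\leq2\qquad\text{for every pattern }z.
\end{equation}

\subsection{Choosing the patterns}
In the next proposition, the sets $R_{k,i}$ describe the space set aside for our own machine.

\begin{prop}\label{prop-patterns}
There are a computable sequence of patterns $\zeta_k$ with $|\zeta_k|=k$, a computable $h:\omega\to\omega$, and a partial computable map $(k,i)\mapsto R_{k,i}\subseteq\Lambda_k$ such that, with $e(k)=\min_{s\geq k}h(s)$,
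\begin{enumerate}[(i)]
\item $h(s)\leq\min\{s,f(s)\}$ for all $s$, and $h(s)\to\infty$;
\item $R_{k,e(k)}$ is defined for every $k$, and $|R_{k,i}|=2^{-i-2}|\Lambda_k|$ whenever $R_{k,i}$ is defined;
\item distinct triples $(k,i,b)$ with $b\in R_{k,i}$ give incomparable patterns $\zeta_kb$;
\item $\nu_{\zeta_k}(Q_k)\leq24\cdot2^{-e(k)}$ for every $k$.
\end{enumerate}
\end{prop}

\begin{proof}
We use a finite injury construction. Let $\zeta_0$ be empty. At the start of stage $s$ we have defined $\zeta_0,\dots,\zeta_s$ and $h(0),\dots,h(s-1)$. For $k<s$, write $e_s(k)=\min\{h(t):k\leq t<s\}$.

At any moment, a label $b\in\Lambda_k$ is \emph{used} if $b=0$ or if $\zeta_kb\preceq\zeta_t$ for some $\zeta_t$ defined so far. It is \emph{released} if it belongs to some $R_{k,i}$ defined so far, and it is \emph{free} if it is neither used nor released. These terms always refer to a specified $k$. A triple $(i,k,z)$ with $i,k\in\omega$ \emph{requires attention} at stage $s$ if
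\begin{itemize}
\item $k+2\leq s$ and $i<e_s(k)$;
\item $z$ is a pattern of length $k+3$ that extends $\zeta_k$, and $z(k)\in\Lambda_k$ is free;
\item the $\Sigma^0_1$ statement $\nu_z(Q_k)>2^{-i}$ is verified within $s$ steps.
\end{itemize}

\smallskip
\noindent\emph{Stage $s$.} If some triple requires attention, choose one with the least $i$ and set
\[
\zeta_{s+1}=z0^{s-k-2},\qquad h(s)=\min\{s,f(s),i\}.
\]
We call this an \emph{action of rank $i$ and level $k$}. If no triple requires attention, set $\zeta_{s+1}=\zeta_s0$ and $h(s)=\min\{s,f(s)\}$. In either case, finish the stage as follows. For each $k\leq s$, let $i=e_{s+1}(k)$, and if $R_{k,i}$ is not yet defined, let it consist of the first $2^{-i-2}|\Lambda_k|$ free labels in $\Lambda_k$. This number is an integer because $i\leq h(k)\leq k$.

\smallskip
\noindent\emph{There are enough free labels.} An action of level $k$ at stage $s$ makes $e_{s+1}(k)<e_s(k)\leq k$, so there are at most $k$ such actions. By induction on $t$, each value $\zeta_t(k)$ is either 0 or equal to $z(k)$ for the pattern $z$ of an action of level $k-2$, $k-1$, or $k$. Hence at most $3k+1\leq2^{k+1}$ labels in $\Lambda_k$ are ever used, which is a fraction at most $2^{-k-1}$. When $R_{k,i}$ is to be defined, the earlier sets $R_{k,i'}$ all have $i'>i$. Together with the new set they need a fraction less than $2^{-i-1}$ of $\Lambda_k$. Since $2^{-k-1}+2^{-i-1}\leq1$, the construction can be carried out. As $e_s(k)$ is eventually equal to $e(k)$, this proves (ii). It also shows that
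\begin{equation}\label{eq-free}
\text{all but a fraction at most $2^{-e(k)}$ of the labels in $\Lambda_k$ remain free forever.}
\end{equation}

\smallskip
\noindent\emph{Proof of} (i). It suffices to show that each rank occurs in only finitely many actions. Otherwise, let $i$ be the least rank that occurs infinitely often. Choose actions $(i,k_m,z_m)$ at stages $t_1<t_2<\cdots$, all later than every action of smaller rank.

An action at a stage $s>t_m$ has rank at least $i$, whereas $e_s(k)\leq h(t_m)\leq i$ for all $k\leq t_m$. Its level is therefore greater than $t_m$. It follows that the levels $k_m$ are distinct and, by induction on $s$, that $z_m\preceq\zeta_{t_m+1}\preceq\zeta_s$ for all $s>t_m$. Let $n=2^{i+1}$ and $z=\zeta_{t_n+1}$. By property (a),
\[
\sum_{m=1}^n\nu_z(Q_{k_m})=\sum_{m=1}^n\nu_{z_m}(Q_{k_m})>n2^{-i}=2,
\]
contrary to (\ref{eq-two}).

\smallskip
\noindent\emph{Proof of} (iii). We claim that no label is ever both used and released. Only free labels are released, so a first failure would have the form $\zeta_mb\preceq\zeta_{s+1}$, where $b\in\Lambda_m$ is released and unused at the start of stage $s$. In particular, $m<s$ and $b\neq0$. If there is no action at stage $s$, then $\zeta_mb\preceq\zeta_s$, so $b$ was already used. If there is an action $(i,k,z)$, then $\zeta_mb\preceq z$ because $b\neq0$. There are three cases.
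\begin{itemize}
\item If $m<k$, then $\zeta_mb\preceq\zeta_k$, so $b$ was already used.
\item If $m=k$, then $z(k)=b$ was not free.
\item If $m>k$, then $\zeta_kz(k)\preceq\zeta_m$, so again $z(k)$ was not free.
\end{itemize}
Each case is impossible, and the claim follows. Thus if $b\in R_{k,i}$, no $\zeta_m$ extends $\zeta_kb$. Since the sets $R_{k,i}$ are disjoint for fixed $k$, we obtain (iii).

\smallskip
\noindent\emph{Proof of} (iv). Let $z$ be a pattern of length $k+3$ that extends $\zeta_k$, and suppose that $z(k)$ remains free forever. Then $\nu_z(Q_k)\leq2^{1-e(k)}$. Indeed, if not, then $e(k)\geq1$ and the triple $(e(k)-1,k,z)$ requires attention at all large stages $s$. This gives $h(s)<e(k)$, a contradiction. By (\ref{eq-free}), the average of $\nu_z(Q_k)$ over all patterns $z\succeq\zeta_k$ of length $k+3$ is therefore at most $3\cdot2^{-e(k)}$. By three applications of property (c), $\nu_{\zeta_k}(Q_k)$ is at most 8 times this average.
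\end{proof}

\subsection{The length function}
With the patterns of Proposition \ref{prop-patterns}, define
\[
r_k(\sigma)=C_k+\frac{|\sigma|}{N_{k+2}}+D_{\zeta_k}(\sigma),\qquad r(\sigma)=\min_kr_k(\sigma).
\]
Set $\ell(\epsilon)=0$, and set $\ell(\sigma)=|\sigma|+\lceil r(\sigma)\rceil$ for $\sigma\neq\epsilon$.

\begin{lem}\label{lem-range}
If $r(\sigma)=r_k(\sigma)$, then $|\sigma|\leq N_{k+3}$. If in addition $k\geq1$, then $|\sigma|>N_{k+1}$.
\end{lem}

\begin{proof}
From $r_k(\sigma)\leq r_{k+1}(\sigma)$ we get $|\sigma|/(2N_{k+2})\leq2C_{k+1}$, and so $|\sigma|\leq C_{k+2}N_{k+2}\leq N_{k+3}$. For the second statement, note that
\begin{equation}\label{eq-short}
r_{k-1}(\sigma)\leq2C_{k-1}+1<C_k\qquad\text{whenever $k\geq1$ and $|\sigma|\leq N_{k+1}$,}
\end{equation}
whereas $r_k(\sigma)\geq C_k$.
\end{proof}

\begin{lem}\label{lem-glf}
The function $\ell$ is a sub-additive g.l.f., and $|\sigma|\leq\ell(\sigma)\leq|\sigma|+\max\{g(|\sigma|),33\}$.
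\end{lem}

\begin{proof}
The numbers $r_k(\sigma)$ are rationals that can be computed exactly, and only those $k$ with $C_k\leq r_0(\sigma)$ matter in the minimum. So $\ell$ is computable.

Suppose that $\sigma\preceq\sigma'$ and $r(\sigma')=r_k(\sigma')$. If $k=0$ or $|\sigma|\geq N_k$, then $D_{\zeta_k}(\sigma)=D_{\zeta_k}(\sigma')$, and so $r(\sigma)\leq r_k(\sigma)\leq r(\sigma')$. Otherwise (\ref{eq-short}) gives $r(\sigma)<C_k\leq r(\sigma')$. Hence $\ell$ increases strictly under proper extension.

For sub-additivity, suppose that $r(\sigma)=r_k(\sigma)$ and $r(\tau)=r_m(\tau)$ with $m\leq k$, and let $\rho$ be either $\sigma\tau$ or $\tau\sigma$. It suffices to show that
\[
r_k(\rho)-r_k(\sigma)\leq C_m+\frac{|\tau|}{N_{m+2}},
\]
since the right side is at most $r(\tau)$. If $m=k$, this holds because $0\leq D_{\zeta_k}\leq C_k$. If $m<k$, then Lemma \ref{lem-labels}(i), (\ref{eq-caps}), and the inequality $N_{j+1}\geq2N_j$ give
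\[
r_k(\rho)-r_k(\sigma)\leq\sum_{j\leq m+1}c_j+|\tau|\Bigl(\frac1{N_{k+2}}+\sum_{j\geq m+2}\frac1{4N_j}\Bigr)\leq C_m+\frac{|\tau|}{N_{m+2}}.
\]

Finally, let $k$ be least such that $|\sigma|\leq N_{k+2}$. Then $\lceil r(\sigma)\rceil\leq2C_k+1$. This equals 33 if $k=0$, and it is at most $g(N_{k+1})\leq g(|\sigma|)$ if $k\geq1$.
\end{proof}

\subsection{Computing the $\ell$-complexity}
Let $F_k$ be defined as in Theorem \ref{thm-formula}. We first locate the values of $k$ that minimize $F_k(\sigma)$.

\begin{lem}\label{lem-minimizer}
For all but finitely many $\sigma$, every $k$ that minimizes $F_k(\sigma)$ satisfies
\[
K(\sigma)\leq N_{k+3}\qquad\text{and}\qquad K(\sigma\mid k,e(k))\geq N_{k+1}.
\]
\end{lem}

\begin{proof}
Since $e(k)\leq k$, we have $K(\sigma\mid k,e(k))=K(\sigma)+O(k+1)$. Hence
\[
F_k(\sigma)=C_k+\Bigl(1+\frac1{N_{k+2}}\Bigr)K(\sigma)+O\bigl((k+1)^2\bigr).
\]
Let $k$ be a minimizer. Comparison with $k+1$ gives $K(\sigma)/(2N_{k+2})\leq3C_k+O((k+1)^2)$. In particular, each $k$ is a minimizer for only finitely many $\sigma$, so we may assume that $k$ is large. Then $K(\sigma)\leq8C_kN_{k+2}\leq N_{k+3}$. Comparison with $k-1$ gives $K(\sigma)/N_{k+1}\geq3C_{k-1}-O(k^2)\geq2$. Therefore $K(\sigma\mid k,e(k))\geq2N_{k+1}-O(k)\geq N_{k+1}$.
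\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-formula}]
Parts (i) and (ii) are given by Lemma \ref{lem-glf} and Proposition \ref{prop-patterns}(i). In proving (iii) we may disregard finitely many $\sigma$. All constants below are independent of $\sigma$ and $k$.

($\geq$): Let $U(\tau)=\sigma$ with $\ell(\tau)=\Kl(\sigma)$, and let $r(\tau)=r_k(\tau)$. By Lemma \ref{lem-range}, we may assume that $k\geq1$, and then $\tau\in Q_k$. The function
\[
\mathbf m(\xi,(k,i))=\frac{2^i}{24}\sum_{\rho\in Q_k,\ U(\rho)=\xi}\nu_{\zeta_k}(\rho)
\]
is lower semicomputable in all its arguments. By Proposition \ref{prop-patterns}(iv), its sum over $\xi$ is at most 1 when $i=e(k)$. Theorem \ref{thm-coding} and property (b) now give
\[
K(\sigma\mid k,e(k))+k(k+1)+e(k)\leq|\tau|+D_{\zeta_k}(\tau)+O(1).
\]
Since $D_{\zeta_k}\leq C_k\leq N_{k+2}$, it follows that $K(\sigma\mid k,e(k))/N_{k+2}\leq|\tau|/N_{k+2}+O(1)$. Adding these two inequalities, and adding $C_k$ to both sides, we obtain
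\[
F_k(\sigma)\leq|\tau|+r_k(\tau)+O(1)\leq\Kl(\sigma)+O(1).
\]

($\leq$): Whenever $R_{k,i}$ is defined, let $G_{k,i}$ be the set of strings of length $N_{k+1}$ whose labels on $I_0,\dots,I_k$ form a pattern $\zeta_kb$ with $b\in R_{k,i}$. This set has exactly $2^{u}$ elements, where
\[
u=N_{k+1}-k(k+1)-i-2.
\]
Let $\pi_{k,i}$ be the order-preserving bijection from $G_{k,i}$ to the strings of length $u$. By Proposition \ref{prop-patterns}(iii), the sets $G_{k,i}$ are disjoint and their union is prefix-free. Let $V$ be the machine that defines conditional prefix-free complexity, and put
\[
M(\rho\eta)=V\bigl(\pi_{k,i}(\rho)\eta,\,(k,i)\bigr)\qquad\text{for $\rho\in G_{k,i}$ and $\eta\in\str$.}
\]
Then $M$ is partial computable. It is prefix-free because $V$ is prefix-free for each fixed condition.

Let $k$ minimize $F_k(\sigma)$, and let $i=e(k)$. By Lemma \ref{lem-minimizer}, a shortest $V$-program for $\sigma$ given $(k,i)$ has length at least $N_{k+1}$. It can therefore be written as $\pi_{k,i}(\rho)\eta$ with $\rho\in G_{k,i}$. The string $\tau=\rho\eta$ satisfies
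\[
M(\tau)=\sigma,\qquad D_{\zeta_k}(\tau)=0,\qquad|\tau|=K(\sigma\mid k,e(k))+k(k+1)+e(k)+2.
\]
Since $k(k+1)+e(k)+2\leq N_{k+2}$, we have
\[
\ell(\tau)\leq\Bigl(1+\frac1{N_{k+2}}\Bigr)|\tau|+C_k+1\leq F_k(\sigma)+O(1),
\]
and (\ref{eq-inv}) completes the proof.
\end{proof}

\section{$\Kl$-complexity and randomness}\label{sec-random}

We can now state the main result.

\begin{thm}\label{thm-main}
For every computable order $g$ there is an integer-valued sub-additive g.l.f.\ $\ell$ with $|\sigma|\leq\ell(\sigma)\leq|\sigma|+g(|\sigma|)+O(1)$ that has the following property. For every computable $p\in(0,1)$ there are $X,Y\in\cs$ such that
\begin{enumerate}[(i)]
\item $X$ is weakly 2-random for $\mu_p$, and so $X\in\MLR_{\mu_p}$;
\item $Y$ is not computably random for $\mu_p$, and so $Y\notin\MLR_{\mu_p}$;
\item $\Kl(X\upto n)=\Kl(Y\upto n)+O(1)$ and $|\#_1(X\upto n)-\#_1(Y\upto n)|\leq1$ for all $n$.
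\end{enumerate}
\end{thm}

The condition on $\#_1$ is what makes the theorem meaningful for $p\neq1/2$. Without it, one could take $Y$ to be the bitwise complement of $X$.

Fix $\ell$, $(N_k)$, $h$, and $e$ as in Section \ref{sec-length}, and fix a computable $p\in(0,1)$. For $j\leq k$ we have
\begin{equation}\label{eq-back}
e(j)=\min\{h(j),\dots,h(k-1),e(k)\},
\end{equation}
so the pair $(k,e(k))$ computes $e(0),\dots,e(k)$. Choose a computable sequence $(n_s)$ with $n_s\geq sN_{s+2}$ and $n_{s+1}\geq n_s+f(s)$, and let $J_s=[n_s,n_s+f(s))$. Define $Z\in\cs$ by letting $Z\upto J_s$ be the $f(s)$-digit binary expansion of $e(s)$, and letting $Z$ be 0 outside these intervals. This is possible because $e(s)\leq f(s)<2^{f(s)}$.

To add $Z$ to a sequence without disturbing its number of 1's, we use von Neumann's pairing trick \cite{vN51}. Divide $X$ into the pairs $X(2i)X(2i+1)$, and call a pair \emph{mixed} if it is 01 or 10. Let $v(X)$ be the sequence of first bits of the mixed pairs of $X$. If $X$ has distribution $\mu_p$, then $v(X)$ has distribution $\lambda$. Moreover, $v(X)$ is infinite for all $X\in\MLR_{\mu_p}$, since otherwise $X$ would lie in a null $\Pi^0_1$ class.

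Let $\widehat X$ be obtained from $X$ by reversing the $m$th mixed pair, counting from 0, for every $m$ with $Z(m)=1$. This operation is an involution, and
\begin{equation}\label{eq-hat}
v(\widehat X)=v(X)+Z\quad\text{(bitwise, modulo 2)},\qquad|\#_1(X\upto n)-\#_1(\widehat X\upto n)|\leq1.
\end{equation}

To prove Theorem \ref{thm-main} we need three lemmas. The first says that $\Kl$ does not notice the operation.

\begin{lem}\label{lem-same}
If $X\in\MLR_{\mu_p}$, then $\Kl(X\upto n)=\Kl(\widehat X\upto n)+O(1)$.
\end{lem}

\begin{proof}
It suffices to consider large even $n$. Let $n_s\leq n<n_{s+1}$, and write $\sigma=X\upto n$ and $\widehat\sigma=\widehat X\upto n$. Each of these strings determines $s$ and has fewer than $n_{s+1}$ mixed pairs. So each can be computed from the other together with $e(0),\dots,e(s)$. By (\ref{eq-back}),
\begin{equation}\label{eq-cond}
K(\sigma\mid k,e(k))=K(\widehat\sigma\mid k,e(k))+O(1)\qquad\text{for all }k\geq s,
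\end{equation}
with a constant independent of $k$ and $n$. Taking $k=s$ gives $K(\widehat\sigma)\geq K(\sigma)-O(s+1)$.

Let $\theta=-\log\max\{p,1-p\}>0$. By the Levin-Schnorr theorem,
\[
K(\sigma)\geq\theta n-O(1)\geq\theta sN_{s+2}-O(1).
\]
For large $n$, both $K(\sigma)$ and $K(\widehat\sigma)$ therefore exceed $N_{s+2}$. By Lemma \ref{lem-minimizer}, both $\min_kF_k(\sigma)$ and $\min_kF_k(\widehat\sigma)$ are attained at indices $k\geq s$. By (\ref{eq-cond}) these minima differ by $O(1)$, and Theorem \ref{thm-formula} applies.
\end{proof}

The second lemma says that the advice carries real information. Its proof combines Dekker's method of true stages with the way Bienvenu and Downey \cite{BD09} use Solovay's function to detect $K$-triviality.

\begin{lem}\label{lem-advice}
The function $s\mapsto K(s,e(s))-f(s)$ is not bounded above.
\end{lem}

\begin{proof}
Let $A=\{k:h(k)=e(k)\}$. This set is infinite, since any $s\geq k$ with $h(s)=e(k)$ belongs to it. If $k\notin A$, then $e(k)=e(k+1)$. Hence $e(k)=h(k')$, where $k'$ is the least element of $A$ with $k'\geq k$, and so $A$ computes $e$.

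In turn, $e$ computes $\dom(U)$, and hence $\emptyset'$. Indeed, given $\tau$, we can use $e$ to find $k$ with $e(k)>|\tau|$, because $h(s)\to\infty$. If $U(\tau)$ halts, then the code $s$ of $\tau$ satisfies $h(s)\leq f(s)=|\tau|$, so $s<k$. It is thus enough to inspect the numbers below $k$.

Now suppose that $K(s,e(s))\leq f(s)+O(1)$. Given $m$, let $s\geq m$ be the code of a shortest program for $m$, so that $f(s)=K(m)$. From $(s,e(s))$ we can compute $m$, and then $A\upto m$ by (\ref{eq-back}). Hence $K(A\upto m)\leq K(m)+O(1)$, which contradicts Theorem \ref{thm-dhns}.
\end{proof}

The third lemma uses the covering argument by independent events of Kjos-Hanssen, Miller, and Solomon \cite{KMS12}.

\begin{lem}\label{lem-meet}
Let $\cP\subseteq\MLR_{\mu_p}$ be a nonempty $\Pi^0_1$ class. For infinitely many $s$, the set $\{X\in\cP:v(X)\upto J_s=Z\upto J_s\}$ is a nonempty $\Pi^0_1$ class.
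\end{lem}

\begin{proof}
For a string $\xi$ of length $f(s)$, let $\mathcal E_{s,\xi}$ be the set of $X$ for which $v(X)\upto J_s$ is defined and equal to $\xi$. These sets are uniformly $\Sigma^0_1$. Since $v(X)$ is infinite for all $X\in\cP$, the sets
\[
\cP\cap\mathcal E_{s,\xi}=\cP\setminus\bigcup_{\xi'\neq\xi}\mathcal E_{s,\xi'}
\]
are uniformly $\Pi^0_1$. By compactness, the sets $S_s=\{\xi:\cP\cap\mathcal E_{s,\xi}=\emptyset\}$ are uniformly c.e.

Under $\mu_p$ the strings $v(X)\upto J_s$ are independent and uniformly distributed. Also $\mu_p(\cP)>0$, because $\cP$ has a random member. Therefore
\[
0<\mu_p(\cP)\leq\prod_s\bigl(1-|S_s|2^{-f(s)}\bigr),
\]
and so $\sum_s|S_s|2^{-f(s)}<\infty$. By Theorem \ref{thm-coding}, $K(s,\xi)\leq f(s)+O(1)$ for all $s$ and all $\xi\in S_s$. If $Z\upto J_s$ belonged to $S_s$ for almost all $s$, we would have $K(s,e(s))\leq f(s)+O(1)$, contrary to Lemma \ref{lem-advice}.
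\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
List the $\mu_p$-null $\Pi^0_2$ classes as $\mathcal N_0,\mathcal N_1,\dots$; the list need not be effective. We define nonempty $\Pi^0_1$ classes $\cP_0\supseteq\cP_1\supseteq\cdots$, starting with any such class $\cP_0\subseteq\MLR_{\mu_p}$.

Given $\cP_i$, note that it has positive measure and that the complement of $\mathcal N_i$ is a countable union of $\Pi^0_1$ classes. So some nonempty $\Pi^0_1$ subclass of $\cP_i$ is disjoint from $\mathcal N_i$. Applying Lemma \ref{lem-meet} to this subclass, we obtain $s\geq i$ and a further nonempty $\Pi^0_1$ subclass $\cP_{i+1}$ on which $v(X)\upto J_s=Z\upto J_s$.

By compactness, choose $X\in\bigcap_i\cP_i$, and let $Y=\widehat X$. Then (i) holds by construction, and (iii) follows from Lemma \ref{lem-same} and (\ref{eq-hat}).

For (ii), note that by (\ref{eq-hat}), $v(Y)$ vanishes on $J_s$ for infinitely many $s$. Define a computable $\lambda$-martingale $d$ with initial capital 2 as follows. On reaching $J_s$, take $2^{-f(s)}$ from the initial capital and stake this amount, together with its winnings, on the bit 0 at each position of $J_s$. If all these bets succeed, the amount grows to 1, which is saved. No other bets are made. Since $\sum_s2^{-f(s)}\leq2$, the martingale $d$ is non-negative, and it is unbounded on $v(Y)$.

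Put $d'(\sigma)=d(v(\sigma))$ for $\sigma$ of even length, and $d'(\sigma)=(1-p)d'(\sigma0)+p\,d'(\sigma1)$ for $\sigma$ of odd length. As the pairs 01 and 10 have the same probability, $d'$ is a computable $\mu_p$-martingale. It is unbounded on $Y$.
\end{proof}

The thresholds in the next corollary include those of (\ref{eq-FP}), and they need not be computable.

\begin{cor}
Let $\ell$ be as in Theorem \ref{thm-main}, and let $p\in(0,1)$ be computable. There are no $a\in\mathbb R$ and $t:\omega\to\mathbb R$ such that $\MLR_{\mu_p}$ is the set of sequences $X$ satisfying
\[
\Kl(X\upto n)\geq a\cdot\#_1(X\upto n)+t(n)-O(1).
\]
\end{cor}

\begin{proof}
The two sequences of Theorem \ref{thm-main} either both satisfy this condition or both fail it.
\end{proof}

\begin{rmk}
An integer-valued example has to look at the bits of a program. If an integer-valued sub-additive g.l.f.\ has the form $\ell(\sigma)=\varphi(|\sigma|)$, then $\Kl=\varphi\circ K$, and the increments of $\varphi$ lie between 1 and $\varphi(1)$. The condition $\Kl(X\upto n)\geq\varphi(n)-O(1)$ is then equivalent to $K(X\upto n)\geq n-O(1)$, and so it characterizes Martin-L\"of randomness.
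\end{rmk}

\section{What sub-additive length functions must detect}\label{sec-limits}

In this last section we work with the Lebesgue measure. We show that in Theorem \ref{thm-main} the sequence $Y$ must be Schnorr random and the sequence $X$ cannot be 2-random. The growth assumption below holds for every integer-valued g.l.f., with $\delta=1$.

\begin{thm}\label{thm-limits}
Let $\ell$ be a sub-additive g.l.f.\ such that $\ell(\sigma)\geq\delta|\sigma|$ for some $\delta>0$ and all $\sigma$. Suppose that $\Kl(X\upto n)\leq\Kl(Y\upto n)+O(1)$.
\begin{enumerate}[(i)]
\item If $X$ is Martin-L\"of random, then $Y$ is Schnorr random.
\item If $X$ is 2-random, then $Y$ is Martin-L\"of random.
\end{enumerate}
\end{thm}

Multiply $\ell$ by an integer greater than $1/\delta$, and then replace it by a computable integer-valued function that exceeds it by an amount in $[0,2]$. This does not affect the hypothesis on $X$ and $Y$. The new function need not be a g.l.f., but for some integer $a\geq1$ it satisfies
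\begin{equation}\label{eq-normal}
|\sigma|\leq\ell(\sigma)\qquad\text{and}\qquad\ell(\rho\sigma)\leq a|\rho|+\ell(\sigma),
\end{equation}
which is all that we will use. In particular, (\ref{eq-inv}) holds with the constant $a|\rho_M|$, and a prefix-free set on which $\ell\leq t$ has at most $2^t$ elements.

We need two lemmas. The first is a standard reformulation of tests.

\begin{lem}\label{lem-clopen}
If $Y$ is not Martin-L\"of random, then there is a $\emptyset'$-computable sequence of clopen sets $\cD_j$ such that $\lambda(\cD_j)\leq2^{-j^2}$ and $Y\in\cD_j$ for infinitely many $j$. If $Y$ is not Schnorr random, the sequence can be taken to be computable.
\end{lem}

\begin{proof}
Let $(\cU_i)$ be a test that $Y$ fails. Generate the $\cU_i$ by uniformly c.e.\ prefix-free sets, and list all their members, with multiplicity, as $\sigma_0,\sigma_1,\dots$. Then $Y$ extends $\sigma_m$ for infinitely many $m$. The real $\sum_m2^{-|\sigma_m|}=\sum_i\lambda(\cU_i)$ is $\emptyset'$-computable, and it is computable in the case of a Schnorr test. Using it, find $m_0<m_1<\cdots$ such that $\sum_{m\geq m_j}2^{-|\sigma_m|}\leq2^{-j^2}$. Let $\cD_j=\bigcup\{\llb\sigma_m\rrb:m_j\leq m<m_{j+1}\}$.
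\end{proof}

\begin{lem}\label{lem-regular}
Let $b(t)$ be the number of $\tau\in\dom(U)$ with $\ell(\tau)=t$. There is a constant $c$ for which there are numbers $t$, with both $t$ and $b(t)$ arbitrarily large, such that
\begin{equation}\label{eq-regular}
\sum_{y\leq t+u}b(y)\leq c\,4^ub(t)
\end{equation}
for all $u\in\omega$.
\end{lem}

\begin{proof}
Every string of length $n$ has a program of length at most $2n+O(1)$. By (\ref{eq-normal}), at least $2^n$ elements of $\dom(U)$ satisfy $\ell\leq2an+O(1)$. Hence $b(t)2^{-\gamma t}$ is unbounded, where $\gamma=1/(4a)$.

Take a large $t'$ at which $b(t')2^{-\gamma t'}$ exceeds all earlier values. Since $b(y)\leq2^y$, we can choose $t\geq t'$ that maximizes $b(t)4^{-t}$ among the integers from $t'$ on. Then $b(t)\geq b(t')$, which is large. We have $b(y)\leq4^{y-t}b(t)$ for all $y\geq t'$. Together with the choice of $t'$, this gives $b(y)\leq2^{-\gamma(t-y)}b(t)$ for all $y\leq t$. Summing the two geometric series yields (\ref{eq-regular}), with $c$ depending only on $\gamma$.
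\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-limits}]
In each part, suppose that the conclusion fails, and take $(\cD_j)$ from Lemma \ref{lem-clopen}. Let $u_j=(a+1)(j+1)$. We will find numbers $t_j$ and $n_j$, computably in part (i) and $\emptyset'$-computably in part (ii), such that
\begin{enumerate}[(A)]
\item $\Kl(W\upto n_j)\leq t_j+a(j+1)+O(1)$ for every $W\in\cD_j$;
\item at most $2^{n_j-j^2+O(j+1)}$ strings $\sigma$ satisfy $\Kl(\sigma)\leq t_j+u_j$.
\end{enumerate}
This suffices. By (B), the sets $\{W:\Kl(W\upto n_j)\leq t_j+u_j\}$ form a Solovay test in part (i), and a Solovay test relative to $\emptyset'$ in part (ii). By (A) and the hypothesis, $X$ belongs to the $j$th set whenever $j$ is large and $Y\in\cD_j$. This contradicts the randomness of $X$.

(i): Let $B(t)$ be the largest size of a prefix-free set on which $\ell\leq t$. By (\ref{eq-normal}), $B$ is a computable order and $B(t)\leq2^t$. For each $j$ there are therefore arbitrarily large $t$ with $B(t+u_j)\leq4^{u_j}B(t)$. Search for such a number $t=t_j$ for which $B(t_j)\geq1$ and $\cD_j$ is a union of cylinders of length $n_j=\lfloor\log B(t_j)\rfloor+j^2$.

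There are at most $2^{n_j-j^2}\leq B(t_j)$ of these cylinders. We can thus effectively assign to their strings distinct elements $\tau$ of a prefix-free set on which $\ell\leq t_j$. The prefix-free machine that sends $0^j1\tau$ to the corresponding string witnesses (A). The number of strings in (B) is at most $B(t_j+u_j)\leq4^{u_j}2^{n_j-j^2+1}$.

(ii): By the limit lemma, there is a computable array of clopen sets $\cD_{j,t}$ such that $\cD_{j,t}=\cD_j$ for all large $t$. Define a prefix-free machine $M$ as follows. On input $0^j1\tau$, wait for $U(\tau)$ to halt and let $t=\ell(\tau)$. Find the position of $\tau$, counting from 1, in a fixed enumeration of $\{\tau'\in\dom(U):\ell(\tau')=t\}$, and write this position as $2^m+i$ with $0\leq i<2^m$. Output the $i$th string of length $m+j^2$, counting from 0, whose cylinder is contained in $\cD_{j,t}$, if there is one.

The function $b$ is $\emptyset'$-computable. By Lemma \ref{lem-regular}, we can use $\emptyset'$ to find $t_j$ such that
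\begin{itemize}
\item (\ref{eq-regular}) holds for $t=t_j$ and $u=u_j$;
\item $\cD_{j,t_j}=\cD_j$ and $b(t_j)\geq2$;
\item $\cD_j$ is a union of cylinders of length $n_j=m+j^2$, where $m=\lfloor\log b(t_j)\rfloor-1$.
\end{itemize}
There are at most $2^m$ of these cylinders, and all the positions $2^m,\dots,2^{m+1}-1$ occur in the enumeration for $t_j$. So each of the corresponding strings equals $M(0^j1\tau)$ for some $\tau$ with $\ell(\tau)=t_j$, which gives (A). By (\ref{eq-regular}), the number of strings in (B) is at most $c\,4^{u_j}2^{n_j-j^2+2}$.
\end{proof}

\end{document}
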